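# Product-Mixture Imputation and the Exact Curse of Dimensionality for Individual-Specific Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric imputation from $k$ observed covariates out of $p$ seems to face two obstacles. There are about $p^{k+1}$ conditional means to learn, and each is a function of $k$ variables. We show that both obstacles are much smaller than they appear. We assume exchangeable patterns missing completely at random, conditional means of smoothness $s$, and conditional densities bounded above and below. We assume no sparsity, low rank, latent model or weak dependence. When each record has few observed entries, we determine the minimax mean squared error, up to constants, for all sample sizes $n$ and all $p$. For $p\le n\le p^{3+1/(2s)}$ it is $(p/n)^{2s/(4s+1)}$, whatever the value of $k$. The curse then returns one dimension at a time: the effective dimension rises from $d$ to $d+1$ when the error reaches $p^{-d}$. We also find the exact rate for predicting a response. The rates are attained by product-mixture imputation by sieve estimation (PROMISE), which needs no complete cases. The main tool is an approximation theorem, of every order in $1/p$, for the marginals of a high-dimensional density.

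**Keywords:** individual-specific missing patterns, imputation, curse of dimensionality, minimax rate

## 1 Introduction

In clinical databases and split-questionnaire surveys [1], each subject may supply a small and different part of a long list of covariates. Complete cases are then rare or absent. Lin et al. [2] studied such individual-specific patterns and filled in the missing part of a regression by kernel smoothing. Zhan, Li and Zhang [3] built on this with projective resampling imputation mean estimation (PRIME). Their target is the conditional mean
$$e_{j,A}(x)=E(X_j\mid X_A=x)$$
of a missing covariate given the observed set $A$. They sought to avoid the curse of dimensionality by multiplying one-dimensional kernels along random directions.

Whether any method can avoid it was left open. The theory in [3] gives consistency without a rate, and its proof replaces the projected kernel by the full-dimensional one. PRIME also averages over *donors*, the records that contain all of $A\cup\{j\}$. If records are short and $|A|=k$, a typical pair $(j,A)$ has no donor until $n$ is of order $p^{k+1}$. After that, the classical rate [4] applied to the donors is $(p^{k+1}/n)^{2s/(2s+k)}$.

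Work on prediction with missing values meets the same obstacles. Le Morvan et al. [5] prove consistency without rates. Ayme et al. [6] fit linear predictors pattern by pattern, at a cost that grows with the effective number of patterns. Ma et al. [7] obtain nearly minimax nonparametric rates by assuming that the patterns fall into cells, each sharing one compositional regression function. These papers allow more general missingness mechanisms than we do.

In this paper we find the exact cost of dimension, without assuming that different patterns share a model. We use the fact that all patterns are marginals of one density. There are three main findings. First, $n/p\to\infty$ is necessary and sufficient for consistent imputation, even when almost no pair $(j,A)$ has a donor. Second, the sample size needed for mean squared error of order $\epsilon<1$ is
$$
p\,\min(\epsilon^{-1},p^k)\,\epsilon^{-1-d/(2s)},
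\qquad
d=\min\Big\{k,\Big\lceil\frac{\log(1/\epsilon)}{\log p}\Big\rceil\Big\}. \tag{1}
$$
Thus the accuracy sought determines the effective dimension $d$, which equals one down to error $1/p$. Third, the same phenomenon governs the prediction of a response.

Our arguments draw on several earlier ideas. De Finetti theorems and pinning lemmas [8, 9, 10] approximate typical marginals by mixtures of products; see also [11]. On a finite alphabet, [10] gives squared error of order $1/p$. The case $d=1$ of our Theorem 1 is a statement of this kind. The errors $p^{-d}$ for all $d$, uniform in the resolution, appear to be new. The proof uses a variant of the coupling of Haghtalab et al. [12] and a symmetrization argument like that of Rudelson and Vershynin [13] for random submatrices. Our estimator adapts the atomic-norm tensor completion of Ghadermarzy et al. [14], whose sample size is linear in the side length. Vandermeulen and Ledent [15] obtain dimension-free density estimation rates when a mixture of products is assumed. Here that structure is derived.

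Section 2 defines the method and Section 3 states the theorems. Section 4 works out three scenarios, and Section 5 concludes. All proofs are in the Appendix.

## 2 Product-mixture imputation by sieve estimation (PROMISE)

### 2.1 Model and estimation by PROMISE

Let $X=(X_1,\dots,X_p)\in[0,1]^p$, write $[p]=\{1,\dots,p\}$, and let $f_A$ be the density of $X_A$. We observe independent and identically distributed records $(A_i,X_{i,A_i})$, $i\le n$, where $A_i\subset[p]$ lists the available covariates.

Fix $1\le k<p$. A *query* is a pair $(j,A)$ with $|A|=k$ and $j\notin A$. There are $N=(p-k)\binom pk$ queries. The risk of an imputation rule is
$$
\mathcal R_k(\hat e)=\frac1N\sum_{(j,A)}E\int(\hat e_{j,A}-e_{j,A})^2f_A .
$$
This is its excess squared error on a random missing entry of a new record with $k$ observed entries.

We write $e_{j,A}=G_{j,A}/F_{j,A}$, where $F_{j,A}=f_A$ and $G_{j,A}=e_{j,A}f_A$. We estimate each of the arrays $F$ and $G$ as a whole. For arrays of functions, put
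$$\langle W,W'\rangle=\frac1N\sum_{(j,A)}\int W_{j,A}W'_{j,A},\qquad \|W\|^2=\langle W,W\rangle.$$

Let $s>0$ and $L\ge2$ be the constants of Section 3, and put $\ell=\lceil s\rceil-1$ and $\kappa=(2\ell+1)^2$. Divide $[0,1]$ into $m$ equal bins. Let $\mathcal V_0$ and $\mathcal V$ be the piecewise polynomials of degree at most $\ell$ and $2\ell$, respectively. Let $\mathcal H_m$ be the space of arrays with entries in $\mathcal V^{\otimes k}$. Write $\Pi$ and $\Pi_0$ for the orthogonal projections onto $\mathcal H_m$ and $\mathcal V_0^{\otimes k}$.

An *atom of order $d$* is specified by:

- a partition $J_1,\dots,J_k$ of $[p]$, with empty classes allowed, and a set $R\subset[k]$ with $|R|<d$;
- numbers $z_1,\dots,z_p\in[-1,1]$;
- functions $g_1,\dots,g_p\in\mathcal V$, with $\|g_l\|_1\le1$ for $l\in\bigcup_{r\in R}J_r$ and $\|g_l\|_\infty\le1$ for all other $l$.

Call $A$ a *transversal* if it has one element in each class. The atom is the array
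$$
\psi_{j,A}(x)=z_j\,I(A\text{ is a transversal})\prod_{l\in A}g_l(x_l).
$$
Each entry is a product of one-dimensional functions, fewer than $d$ of which may be sharply peaked. Let $\mathcal D_{m,d}$ be the set of atoms, which is compact and symmetric, and put
$$\mathcal C_{m,d}=(9L\kappa)^k\operatorname{conv}\mathcal D_{m,d}.$$

Let $n'$ be the number of records with $|A_i|>k$. From each such record, draw a query $(j_i,S_i)$ uniformly among those with $S_i\cup\{j_i\}\subset A_i$. Define
$$
\hat G=\arg\min_{W\in\mathcal C_{m,d}}\Big\{\|W\|^2-\frac2{n'}\sum_iX_{ij_i}W_{j_i,S_i}(X_{i,S_i})\Big\}. \tag{2}
$$
Define $\hat F$ in the same way, with $1$ in place of $X_{ij_i}$. Finally, take
$$
\hat e_{j,A}\in\arg\min_{v\in\mathcal V_0^{\otimes k},\ 0\le v\le1}\big\|\Pi_0(v\hat F_{j,A}-\hat G_{j,A})\big\|_2. \tag{3}
$$
For $s\le1$, this is the ratio $\hat G_{j,A}/\hat F_{j,A}$ truncated to $[0,1]$.

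> **Algorithm 1 (PROMISE of order $d$)**
>
> **Input:** the records and $k,d,s,L$. **Output:** $\hat e$.
>
> 1. Draw the queries $(j_i,S_i)$. If $n'=0$, return $\hat e=1/2$.
> 2. Set $m=\lceil(n'/p)^{1/(4s+d)}\rceil$ and compute $\hat F,\hat G$ from (2).
> 3. Return the solutions of (3).

For very large samples we use the *unpooled* version. It replaces $\mathcal C_{m,d}$ by $\mathcal H_m$ and takes $m=\lceil(n'/p^{k+1})^{1/(2s+k)}\rceil$.

### 2.2 Prediction of a response by PROMISE

Suppose that every record also contains a response $Y\in[0,1]$. The best predictor from the observed covariates is $\mu_A(x)=E(Y\mid X_A=x)$. The corresponding risk is
$$
\mathcal R'_k(\hat\mu)=\binom pk^{-1}\sum_{|A|=k}E\int(\hat\mu_A-\mu_A)^2f_A .
$$
We run Algorithm 1 with $Y_i$ in place of $X_{ij_i}$ and average its output over $j\notin A$. In the unpooled version, we minimize (2) over the arrays in $\mathcal H_m$ that do not depend on $j$.

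## 3 Theoretical properties

Let $\|g\|_{C^s}$ be the maximum of the suprema of all partial derivatives of $g$ of order at most $\ell$, in absolute value, and the $(s-\ell)$-Hölder constants of those of order $\ell$. Distances are measured in the maximum norm. Put $\tau_k=P(|A_i|>k)$. Our conditions are as follows.

**(A1)** The pattern $A_i$ is independent of the covariates and the response, and its law is invariant under permutations of $[p]$.

**(A2)** In some ordering of the covariates, the conditional density of each one given its predecessors lies in $[1/L,L]$.

**(A3)** $\|e_{j,A}\|_{C^s}\le L^{|A|}$ for all nonempty $A$ and all $j\notin A$.

**(A4)** $\tau_k\ge1/M$ and $E\,5^{|A_i|}\le M$.

Assumption (A1) formalizes individual-specific patterns. For fixed $p$, Assumption (A2) is the usual requirement that the joint density be bounded above and below. As $p$ grows it is stronger than bounds on individual marginals such as those in [3], and it implies $L^{-|A|}\le f_A\le L^{|A|}$. It lets each covariate depend on all earlier ones, through interactions of any order, and correlations need not decay. The ordering need not be known.

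Assumption (A3) requires no smoothness of the densities, and our upper bound uses it only for $|A|=k$. Assumption (A4) says that records are short and that a fixed fraction have more than $k$ entries. It is used only for the exact rates.

The first theorem concerns the law of $X$ and involves no data.

**Theorem 1.** *Suppose the upper bound in (A2) holds. Let $T\in[-1,1]^p$ be any random vector defined jointly with $X$, and put $G^T_{j,A}(x)=E(T_j\mid X_A=x)f_A(x)$. Then for all integers $m,d\ge1$,*
$$
\min_{W\in\mathcal C_{m,d}}\|\Pi G^T-W\|\le2(9L)^k\Big(\frac{2k}p\Big)^{d/2}.
$$

The bound does not depend on the resolution $m$. Each additional peaked factor reduces the squared error by a factor of order $p$.

**Theorem 2.** *Suppose (A1)–(A3) hold and $\tau_k>0$. There is $C=C(s,L)$ such that, for every $d\ge1$, PROMISE of order $d$ satisfies*
$$
\mathcal R_k(\hat e)\le C^k\Big\{\Big(\frac{2k}p\Big)^d+\Big(\frac p{n\tau_k}\Big)^{2s/(4s+d)}\Big\}.
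$$
*The unpooled version satisfies $\mathcal R_k(\hat e)\le C^k\{p^{k+1}/(n\tau_k)\}^{2s/(2s+k)}$.*

Our main result is that the best of these bounds is always optimal. Define
$$
r_d=\max\Big\{p^{-d},\Big(\frac pn\Big)^{2s/(4s+d)}\Big\},
\qquad
\rho_k=\min\Big\{1,r_1,\dots,r_k,\Big(\frac{p^{k+1}}n\Big)^{2s/(2s+k)}\Big\}.
$$

**Theorem 3.** *Fix $k,s,M$, and let $L\ge L_0(k,s,M)$. There are $c,C>0$, depending only on $k,s,M,L$, such that for all $n\ge1$, all $p>k$ and every pattern law satisfying (A1) and (A4),*
$$
c\rho_k\le\inf_{\hat e}\sup\mathcal R_k(\hat e)\le C\rho_k .
$$
*The infimum is over all estimators. The supremum is over all laws satisfying (A2) and (A3).*

Solving $\rho_k\le\epsilon$ for $n$ gives (1). In particular, $\rho_k=(p/n)^{2s/(4s+1)}$ for $p\le n\le p^{3+1/(2s)}$, for every $k$. For fixed $p$, the theorem recovers the classical rate $n^{-2s/(2s+k)}$.

**Theorem 4.** *Replace (A3) by the condition $\|\mu_A\|_{C^s}\le L^{|A|}$ for all nonempty $A$. Then Theorem 3 holds for the prediction risk $\mathcal R'_k$, with $\rho_k$ replaced by*
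$$
\rho'_k=\min\Big\{1,r_1,\dots,r_{k-1},\Big(\frac{p^k}n\Big)^{2s/(2s+k)}\Big\}.
$$

## 4 Three scenarios

### 4.1 Scenario 1: Different sample sizes

Take $s=2$, the smoothness assumed in [3], and $k=3$. Theorem 3 gives the following rates. The first six rows are the same for every $k\ge3$.

| Sample size | Minimax risk |
|---|---|
| $n\le p$ | $1$ |
| $p\le n\le p^{13/4}$ | $(p/n)^{4/9}$ |
| $p^{13/4}\le n\le p^{7/2}$ | $p^{-1}$ |
| $p^{7/2}\le n\le p^{6}$ | $(p/n)^{2/5}$ |
| $p^{6}\le n\le p^{13/2}$ | $p^{-2}$ |
| $p^{13/2}\le n\le p^{37/4}$ | $(p/n)^{4/11}$ |
| $n\ge p^{37/4}$ | $(p^4/n)^{4/7}$ |

On each plateau, multiplying the sample size by a power of $p$ improves the risk by at most a constant factor.

Under (A4), the expected number of donors for a query is at most $nM/\binom p{k+1}$. Throughout the second and third rows, the PRIME average is therefore empty with probability tending to one. The donor rate becomes optimal only in the last row.

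### 4.2 Scenario 2: Independently missing entries

Suppose each covariate is observed independently with probability $\lambda/p$. The risk on a missing entry of a new record is
$$
\mathcal R=\sum_{k=0}^{p-1}\omega_k\mathcal R_k,\qquad \omega_k=P\{\operatorname{Bin}(p-1,\lambda/p)=k\},
$$
where $e_{j,\emptyset}=EX_j$. Conditional means of every dimension now contribute.

**Corollary 1.** *Fix $\lambda>0$ and an integer $k_0\ge1$, and let $L\ge L_0(k_0,s,\lambda)$. For $p>\max(k_0,2\lambda)$ and $n\le p^{k_0+1}$, the minimax value of $\mathcal R$ under (A2) and (A3) is of exact order $\min(1,r_1,\dots,r_{k_0})$.*

### 4.3 Scenario 3: Many observed covariates

Theorem 2 allows $k$ to grow. If $n=p^2$ and $\tau_k=1$, it gives polynomially small risk for all $k\le c\log n$. For $k$ of order $\log n$, the classical expression $n^{-2s/(2s+k)}$ does not tend to zero. The next result shows that this logarithmic range has the right order, so a factor exponential in $k$ is unavoidable.

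**Proposition 1.** *Let $L\ge L_0(s)$ and $p>k\ge48\log(32n)$. Under (A2) and (A3), the minimax value of $\mathcal R_k$ is at least $1/576$, even if all training records are complete.*

## 5 Conclusions

Imputation under individual-specific patterns can escape the curse of dimensionality in its rate exponent, and Theorems 3 and 4 say exactly how far. The reason is that a density with bounded conditionals cannot carry strong, unrelated, fine-scale interactions on most small subsets at once.

Our results are statistical. Problem (2) is convex, but we do not know how to solve it in polynomial time, and the evidence for tensor completion [16] suggests a computational barrier. We have not determined the exact rates for long training records, nonexchangeable patterns or informative missingness.

## Appendix

We use four standard facts.

**(F1) Symmetrization and contraction** [17]. For independent variables $U_l$, independent random signs $\varepsilon_l$ and uniformly bounded functions $h_{t,l}$,
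$$
E\sup_t\sum_l|h_{t,l}(U_l)|\le\sup_t\sum_lE|h_{t,l}(U_l)|+2E\sup_t\sum_l\varepsilon_lh_{t,l}(U_l).
$$

**(F2) Bernstein's maximal inequality** [18, Lemma 19.33]. Consider $K$ functions bounded by $b$, with second moments at most $v$. In a sample of size $n$, the expected maximal deviation of their sample means is at most $C\{\sqrt{v\log(2K)/n}+b\log(2K)/n\}$.

In the next two facts, $\theta$ has independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. The negative logarithm of this density has second derivative at least one, and its Fisher information is $\pi^2$.

**(F3) Concentration** [19]. If $Q$ is $\lambda$-Lipschitz in the Euclidean norm, then $P\{|Q(\theta)-EQ(\theta)|>y\}\le2\exp\{-y^2/(2\lambda^2)\}$.

**(F4) The van Trees inequality** [20]. In a smooth model, let $\mathcal I_v(\theta)$ be the Fisher information of the sample for the coordinate $\theta_v$. For a smooth functional $\phi$ and any estimator $\hat\phi$,
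$$
E\{\hat\phi-\phi(\theta)\}^2\ge\frac{\{E\,\partial_v\phi(\theta)\}^2}{E\mathcal I_v(\theta)+\pi^2}.
$$

### Proof of Theorem 1

If $p<2k$, the claim holds because $0\in\mathcal C_{m,d}$ and $\|G^T\|\le L^k$. Let $p\ge2k$. We prove that every $W\in\mathcal H_m$ satisfies
$$
\langle W,G^T\rangle\le\sup_{V\in\mathcal C_{m,d}}\langle W,V\rangle+2(9L)^k(2k/p)^{d/2}\|W\|. \tag{4}
$$
This suffices. Indeed, let $V^*$ be the point of $\mathcal C_{m,d}$ nearest to $\Pi G^T$, and take $W=\Pi G^T-V^*$. The supremum is then attained at $V^*$, and $\langle W,G^T-V^*\rangle=\|W\|^2$.

*Step 1: Coupling with uniform variables.* Number the covariates as in (A2), with conditional densities $f_l(\cdot\mid X_{<l})$. Let $\eta_1,\dots,\eta_p$ be independent Bernoulli$(1/L)$ variables, independent of $(X,T)$. If $\eta_l=1$, put $U_l=X_l$. Otherwise draw $U_l$, using fresh randomness, from the density $\{L-f_l(\cdot\mid X_{<l})\}/(L-1)$.

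Given $(X_{l'},\eta_{l'},U_{l'})_{l'<l}$, the variable $X_l$ still has density $f_l$. Hence $U_l$ has conditional density $f_l/L+(L-f_l)/L=1$. The $U_l$ are therefore independent and uniform, and
$$
\langle W,G^T\rangle=\frac{L^k}N\sum_{(j,A)}E\Big[T_jW_{j,A}(U_A)\prod_{l\in A}\eta_l\Big].
$$

*Step 2: Partitioning.* For a partition $J_1,\dots,J_k$, a vector $z\in[-1,1]^p$ and signed measures $\nu_1,\dots,\nu_p$, put
$$
\Lambda(z,\nu)=\frac1N\sum_{(j,A):\,A\text{ transversal}}z_j\int W_{j,A}\,d\bigotimes_{l\in A}\nu_l .
$$
If the indices are assigned to classes independently and uniformly, each $A$ is a transversal with the same probability $k!/k^k\ge3^{-k}$. So for some partition, which we now fix,
$$
\langle W,G^T\rangle\le(3L)^k\,E\sup_{z,y\in[-1,1]^p}\Lambda\big(z,(y_l\delta_{U_l})_l\big). \tag{5}
$$

*Step 3: Replacing one class at a time.* We allow each class to be of one of three types:

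- *selected*: $\nu_l=y_l\delta_{U_l}$, with a supremum over $|y_l|\le1$;
- *flat*: $\nu_l=g_l(x)\,dx$, with a supremum over $\|g_l\|_\infty\le1$;
- *random*: $\nu_l=\varepsilon_l\delta_{U_l}$, with independent random signs $\varepsilon_l$.

Suppose $J_r$ is selected, and condition on the random variables of all other classes. Then $\Lambda=\sum_{l\in J_r}y_lh_{t,l}(U_l)$, where $t$ collects $z$ and the free parameters of the other classes. Maximizing over the $y_l$ gives the left side of (F1). The two terms on its right side are the expected supremum with $J_r$ flat, and twice that with $J_r$ random.

Apply this to each class in turn. The expectation in (5) is at most
$$\sum_{R\subset[k]}2^{|R|}\Sigma_R,$$
where $\Sigma_R$ is the expected supremum when the classes in $R$ are random and the rest are flat.

*Step 4: The terms with $|R|<d$.* Let $K(u,x)$ be the kernel of the projection onto $\mathcal V$. It vanishes unless $u$ and $x$ lie in the same bin, and the Legendre basis gives $|K|\le\kappa m$.

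Since $W\in\mathcal H_m$, we may replace $\nu_l$ by the measure with density $\int K(u,\cdot)\,\nu_l(du)\in\mathcal V$ without changing $\Lambda$. This density has supremum norm at most $\kappa$ in a flat class, and $L^1$ norm at most $\kappa$ in a random class. Therefore
$$\Sigma_R\le\kappa^k\sup_{\psi\in\mathcal D_{m,d}}\langle W,\psi\rangle.$$

*Step 5: The terms with $|R|=r\ge d$.* Let $A'$ range over transversals of the flat classes, and $A''$ over transversals of the random classes. Put $W_{j,A}=0$ when $j\in A$. The products $\varepsilon_{A''}=\prod_{l\in A''}\varepsilon_l$ are orthonormal, so the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
\Sigma_R&\le\frac1N\sum_{j,A'}\int E\Big|\sum_{A''}\varepsilon_{A''}W_{j,A'\cup A''}(x_{A'},U_{A''})\Big|\,dx_{A'}\\
&\le\frac1N\sum_{j,A'}\Big(\sum_{A''}\|W_{j,A'\cup A''}\|_2^2\Big)^{1/2}
\le\Big\{\frac pN\binom p{k-r}\Big\}^{1/2}\|W\|.
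\end{aligned}
$$
Because $p\ge2k$, the quantity in braces is at most $2(2k/p)^r\le2(2k/p)^d$. Since $\sum_R2^{|R|}=3^k$, inequality (4) follows. ∎

### Proof of Theorem 2

In this proof $C$ depends only on $s$ and $L$. Condition on the sizes $|A_i|$. By (A1), the queries $(j_i,S_i)$ are then independent, uniform, and independent of the covariates. Suppose first that $n'\ge p$, and put $\alpha=2s/(4s+d)$.

*Step 1: Estimating $F$ and $G$.* Let
$$\Delta(W)=\frac1{n'}\sum_iX_{ij_i}W_{j_i,S_i}(X_{i,S_i})-\langle W,G\rangle,$$
which has mean zero. Up to a constant, the criterion in (2) equals $\|W-\Pi G\|^2-2\Delta(W)$. Hence
$$
\|\hat G-\Pi G\|^2\le\min_{W\in\mathcal C_{m,d}}\|W-\Pi G\|^2+4(9L\kappa)^k\sup_{\psi\in\mathcal D_{m,d}}|\Delta(\psi)|.
$$

For a fixed partition and set $R$, the quantity $\Delta(\psi)$ is multilinear in the $k+1$ arguments $z,(g_l)_{l\in J_1},\dots,(g_l)_{l\in J_k}$. Each argument ranges over the unit ball of a normed space, and the dimensions sum to $p+(2\ell+1)pm$.

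A unit ball of dimension $h$ has a $1/2$-net of at most $5^h$ points. The norm of a linear form is at most twice its largest absolute value on that net. There are at most $k^p2^k$ choices of partition and $R$. So the supremum above is at most $2^{k+1}$ times a maximum over $\exp(Ckpm)$ atoms.

Every $g\in\mathcal V$ satisfies $\|g\|_\infty\le\kappa m\|g\|_1$. Each atom is therefore bounded by $b=(\kappa m)^{\min(d-1,k)}$. It also satisfies $\int|\psi_{j,A}|\le1$, so its second moment is at most $L^kb$. Our choice of $m$ gives $bpm/n'\le C^k(p/n')^{2\alpha}$. Now (F2) and Theorem 1 with $T=X$ yield
$$
E\|\hat G-\Pi G\|^2\le C^k\{(2k/p)^d+(p/n')^\alpha\}. \tag{6}
$$
Taking $T=(1,\dots,1)$ gives the same bound for $\hat F$.

*Step 2: Recovering the conditional mean.* Fix a query and drop its indices. Put
$$\mathcal E=\|\hat F-\Pi F\|_2+\|\hat G-\Pi G\|_2.$$
By (A3), the piecewise Taylor polynomial $e^\circ$ of $e$ has uniform error at most $\beta_m=C^km^{-s}$. The function $e^*=(e^\circ+\beta_m)/(1+2\beta_m)$ is feasible in (3), and $\|e^*-e\|_\infty\le2\beta_m$.

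Products of two elements of $\mathcal V_0^{\otimes k}$ belong to $\mathcal V^{\otimes k}$. Thus every feasible $v$ satisfies $\Pi_0(v\,\Pi F-\Pi G)=\Pi_0\{(v-e)f\}$, and so
$$
\big\|\Pi_0(v\hat F-\hat G)-\Pi_0\{(v-e)f\}\big\|_2\le\mathcal E.
$$
Comparing $\hat e$ with $e^*$ in (3) gives $\|\Pi_0\{(\hat e-e^*)f\}\|_2\le2\mathcal E+4L^k\beta_m$. Consequently,
$$
L^{-k}\|\hat e-e^*\|_2^2\le\int(\hat e-e^*)^2f\le\|\hat e-e^*\|_2\,(2\mathcal E+4L^k\beta_m).
$$
It follows that
$$
\int(\hat e-e)^2f\le C^k(\mathcal E^2+m^{-2s}). \tag{7}
$$

Average (7) over the queries and use (6). The conditional risk is at most
$$C^k\big[(2k/p)^d+\{p/(n'+1)\}^\alpha\big].$$
This also holds when $n'<p$, because the risk is at most one. Since $n'\sim\operatorname{Bin}(n,\tau_k)$, we have $E(n'+1)^{-1}\le(n\tau_k)^{-1}$. Jensen's inequality proves the first claim.

For the unpooled version, $\hat G-\Pi G=\sum_\phi\Delta(\phi)\phi$, where $\phi$ runs over an orthonormal basis of $\mathcal H_m$. Each coefficient has variance at most $L^k/n'$, and $\dim\mathcal H_m\le C^kp^{k+1}m^k$. The same holds for $\hat F$. By (7), the conditional risk is at most $C^k(p^{k+1}m^k/n'+m^{-2s})$. Insert the stated $m$ when $n'\ge p^{k+1}$, bound the risk by one otherwise, and average over $n'$ as before. ∎

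### Proof of Theorem 3

The upper bound follows from Theorem 2. For the lower bound, constants depend only on $k,s,M$. We may assume that estimators take values in $[0,1]$.

*Step 1: Choice of parameters.* Put $\delta^2=\rho_k$, $p_0=\lfloor p/(k+1)\rfloor$ and $m=\lceil\delta^{-1/s}\rceil$. Let $d$ be the largest integer in $[k]$ with $\delta^2\le p^{-(d-1)}$. Set
$$
q=\min\{p_0,\lfloor\delta^{-2}p_0^{-(d-1)}\rfloor\}\ge1,\qquad D=q(p_0m)^d.
$$
We claim that
$$
\delta^2qp_0^{d-1}\le1,\qquad n\delta^2\le CD. \tag{8}
$$
The first inequality is immediate. For the second, note that $D\ge cp\min(p^d,\delta^{-2})\delta^{-d/s}$.

If $\delta^2>p^{-d}$, then $\delta^2\le r_d$ forces $\delta^2\le(p/n)^{2s/(4s+d)}$. This says that $n\delta^2\le p\delta^{-2-d/s}$. Otherwise $d=k$, and the last term of $\rho_k$ gives $n\delta^2\le p^{k+1}\delta^{-k/s}$. In both cases (8) holds.

*Step 2: The family of laws.* Choose disjoint blocks $J_0,\dots,J_k\subset[p]$ with $|J_r|=p_0$ for $r\ge1$ and $|J_0|=q\lfloor p_0/q\rfloor\ge p_0/2$. Split $J_0$ into $q$ equal groups, and let $g(j)$ be the group of $j$. Call the elements of $J_1,\dots,J_{d-1}$ *sources* and those of $J_d$ *sinks*.

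Fix a smooth $w_+:\mathbb R\to[0,1]$ that is compactly supported in $(0,1/2)$ and equals one on an interval of length $1/4$. Put $w_-(t)=w_+(1-t)$ and
$$w_{b,\pm}(x)=w_\pm(m|2x-1|-b+1),\qquad b\in[m].$$
These functions are smooth and symmetric about $1/2$. They have disjoint supports, a common integral of at most $1/(2m)$, and $r$th derivatives of order $m^r$. Also, $w_{b,+}=1$ on a set $E_b$ of measure $1/(4m)$.

Let $B_1,\dots,B_q$ be independent random signs. Independently for each source $l$, let $X_l$ be uniform and draw a hidden label $\xi_l\in\mathbb R^m$. Given $X_l$, this label equals $\pm$ the $b$th unit vector with probability $w_{b,\pm}(X_l)$, and equals zero otherwise.

For $u=(g,l_1,b_1,\dots,l_{d-1},b_{d-1})$ with $g\in[q]$, $l_r\in J_r$ and $b_r\in[m]$, define
$$
\chi_u=B_g\prod_{r<d}\xi_{l_r,b_r},
\qquad
H_{h,b}=\delta\sum_u\theta_{h,b,u}\chi_u\quad(h\in J_d,\ b\in[m]).
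$$
The parameter $\theta$ lies in $[-1,1]^D$, and we give it the prior of (F3) and (F4).

Given the signs, sources and labels, the remaining covariates are independent, with densities
$$
\begin{aligned}
\gamma_j(x)&=1+B_{g(j)}(x-\tfrac12)&&(j\in J_0),\\
\gamma_h(x)&=1+\tfrac12\sum_b(w_{b,+}-w_{b,-})(x)\sin H_{h,b}&&(h\in J_d),
\end{aligned}
$$
and the uniform density otherwise. All of these lie in $[1/2,3/2]$. Listing the sources first shows that (A2) holds for every $\theta$.

For a set $A$ of size $a\ge1$, let $S$ be its set of sources. Put $\Gamma_0=\prod_{j\in A\cap J_0}\gamma_j(x_j)$ and $\Gamma_d=\prod_{h\in A\cap J_d}\gamma_h(x_h)$. Then
$$
f_A(x)=E(\Gamma_0\Gamma_d\mid X_S=x_S)\ge2^{-a}. \tag{9}
$$

*Step 3: An orthogonality bound.* Let $S$ be a set of at most $a$ sources, and condition on $\xi_S=\zeta$. Call $u$ *direct* if all its sources belong to $S$, and *indirect* otherwise.

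Each $\chi_u$ is now either zero or, up to sign, the monomial obtained by deleting its factors in $S$. A given monomial arises from at most $a^{d-1}$ indices $u$. Distinct monomials are orthogonal, because $E\xi_{l,b}=0$ and $\xi_{l,b}\xi_{l,b'}=0$ for $b\ne b'$. Their squared norms are at most one, and at most $1/m$ when $u$ is indirect.

For any function $\Phi$ of the signs and labels, Bessel's inequality therefore gives
$$
\begin{aligned}
\sum_u\{E(\chi_u\Phi\mid\zeta)\}^2&\le a^{d-1}\|\Phi\|_\infty^2,\\
\sum_{u\text{ indirect}}\{E(\chi_u\Phi\mid\zeta)\}^2&\le a^{d-1}m^{-1}\|\Phi\|_\infty^2 .
\end{aligned} \tag{10}
$$
By Jensen's inequality, the first bound also holds when we condition on $X_S=x_S$ instead.

*Step 4: The Bayes risk.* The derivative of (9) with respect to $\theta_{h,b,u}$ vanishes unless $h\in A$. In that case it equals
$$\tfrac\delta2(w_{b,+}-w_{b,-})(x_h)\,E(\chi_u\Phi\mid X_S=x_S),$$
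where $\Phi$ does not depend on $u$ and $|\Phi|\le(3/2)^a$. For each $h$, at most one $b$ contributes. So (9) and (10) give
$$|\nabla_\theta f_A|^2/f_A\le\delta^2a^d(9/2)^a\le C\delta^25^a.$$
By (A4) and (8), the information in the sample satisfies
$$
\sum_v\mathcal I_v(\theta)\le Cn\delta^2\le CD. \tag{11}
$$

Now consider a query with $j\in J_0$ and $A=\{l_1,\dots,l_k\}$, where $l_r\in J_r$. Take $x$ with $x_{l_r}\in E_{b_r}$ for $r\le d$. The source labels $\zeta$ are then determined by $x$. Write $H=H_{l_d,b_d}$. The symmetry $B\mapsto-B$ gives $E(\sin H\mid\zeta)=0$, so
$$
f_A(x)=1,\qquad e_{j,A}(x)=\tfrac12+\tfrac1{24}E(B_{g(j)}\sin H\mid\zeta).
$$

The set $A$ contains exactly one source from each source block, so the nonzero $\chi_u$ reduce to distinct monomials. Hence (8) gives
$$E(H^2\mid\zeta)\le\delta^2E\Big(\sum_u\chi_u^2\Bigm|\zeta\Big)\le\delta^2qp_0^{d-1}\le1.$$
Let $v=(l_d,b_d,u)$ with $u=(g(j),l_1,b_1,\dots,l_{d-1},b_{d-1})$. Then
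$$
\partial_ve_{j,A}(x)=\frac\delta{24}E(\cos H\mid\zeta)\ge\frac\delta{48}.
$$

Each of the $D$ coordinates $v$ arises in this way from $|J_0|p_0^{k-d}/q$ queries, on a set of $x$ of measure $(4m)^{-d}$. Its total weight in $\mathcal R_k$ is therefore at least $c/D$. Apply (F4) at each such $x$, and then Jensen's inequality and (11). Every estimator satisfies
$$
E_\theta\mathcal R_k(\hat e)\ge\frac cD\sum_v\frac{\delta^2}{E\mathcal I_v+\pi^2}\ge c_0\delta^2. \tag{12}
$$
It remains to show that (A3) holds outside a set of prior probability $c_0\delta^2/2$.

*Step 5: Most parameters are good.* For $\sigma\subset[q]$, write $B_\sigma=\prod_{g\in\sigma}B_g$. For each $a\ge1$, consider all quantities
$$
Q(\theta)=E\Big(B_\sigma\prod_{i=1}^t\sin H_{h_i,b_i}\Bigm|\xi_S=\zeta\Big)
$$
with $1\le|\sigma|\le a+1$, $|S|\le a$, $t\le a$ and distinct sinks $h_i$. There are at most $(4pm)^{4a}$ of them. Call $\theta$ *good* if all of them, for all $a$, satisfy $|Q|\le(1+C_1)a^d\delta$. The constant $C_1$ is chosen below.

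Fix one $Q$, and split each $H_{h_i,b_i}=H'_i+H''_i$ into its direct and indirect terms. Hold the direct coordinates of $\theta$ fixed, and let $E''$ average over the indirect ones. The prior is symmetric and the sinks are distinct, so
$$E''\prod_i\sin(H'_i+H''_i)=\prod_i\sin H'_i\ \prod_iE''\cos H''_i .$$
Given $\zeta$, the first product depends only on $B$. The second depends only on the $|\chi_u|$, and hence only on the labels. By independence,
$$|E''Q|\le\Big|E\Big(B_\sigma\prod_i\sin H'_i\Bigm|\zeta\Big)\Big|.$$
Flipping one sign $B_g$ with $g\in\sigma$ reverses $B_\sigma$ and changes each $H'_i$ by at most $2a^{d-1}\delta$. Thus $|E''Q|\le a^d\delta$.

If $d=1$, there are no indirect indices, and every $\theta$ is good. If $d\ge2$, the second bound in (10) shows that the gradient of $Q$ in the indirect coordinates has squared norm at most $a^d\delta^2/m$. By (F3),
$$P\{|Q|>(1+C_1)a^d\delta\}\le2\exp(-C_1^2am/2).$$
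In this case (8) gives $p_0\le\delta^{-2}\le m^{2s}$, so $(4pm)^{4a}\le\exp(Cam)$. Sum over all $Q$ and all $a$. For a large enough $C_1=C_1(k,s,M)$,
$$
P(\theta\text{ is not good})\le\tfrac12c_0m^{-2s}\le\tfrac12c_0\delta^2. \tag{13}
$$

*Step 6: Good parameters satisfy (A3).* If $j\notin J_0$, the joint law is invariant under $X_j\mapsto1-X_j$, so $e_{j,A}=1/2$.

Let $j\in J_0$, $g=g(j)$ and $|A|=a$. Expand $\Gamma_0=\sum_\sigma c_\sigma(x)B_\sigma$, and put $\phi_\sigma(x)=E(B_\sigma\Gamma_d\mid X_S=x_S)$. Then $f_A=\sum_\sigma c_\sigma\phi_\sigma$, and Bayes' formula gives
$$
12\big(e_{j,A}-\tfrac12\big)=\frac{c_{\{g\}}}{c_\emptyset}+\sum_{\sigma\ne\emptyset}\Big(c_{\sigma\triangle\{g\}}-\frac{c_{\{g\}}c_\sigma}{c_\emptyset}\Big)\frac{\phi_\sigma}{f_A}. \tag{14}
$$
The sum has at most $2^{a+1}$ nonzero terms, all with $|\sigma|\le a+1$.

Since $c_\sigma=E(B_\sigma\Gamma_0)$, these functions and all their derivatives are bounded by $(3/2)^a$. Also $c_\emptyset\ge2^{-a}$. The first term of (14) therefore has $C^s$ norm at most $C^a$.

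Near any $x$, each sink has at most one active index $b$, and each source has at most two possible labels. For $\sigma\neq\emptyset$, it follows that $\phi_\sigma$ is locally a combination of at most $2^a$ of the quantities $Q$. The coefficients have derivatives of order $r\le\ell+1$ bounded by $Cm^r$. For good $\theta$, the derivatives of $\phi_\sigma$ of order $r$ are thus at most $C^a\delta m^r$. The same expansion bounds those of $f_A$ by $C^am^r$.

Together with (9), this shows that the sum in (14) has derivatives of order $r$ bounded by $C^a\delta m^r$, for $0\le r\le\ell+1$. Since $\min(m^\ell,m^{\ell+1}y)\le m^sy^{s-\ell}$ for $y>0$, its $C^s$ norm is at most $C^a\delta m^s\le2^sC^a$. So (A3) holds for $L\ge L_0(k,s,M)$.

The risk is at most one for every $\theta$. By (12) and (13), its supremum over good $\theta$ is at least $c_0\rho_k/2$. ∎

### Proof of Theorem 4

The proof of Theorem 2 applies with $T=(Y,\dots,Y)$. By convexity, averaging over $j$ does not increase the risk. The unpooled space now has dimension at most $C^kp^km^k$. This proves the upper bound.

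For the lower bound, use the construction above with $\delta^2=\rho'_k$, and define $m$ and $d$ from $\delta$ as before.

*The case $d<k$.* Here $p^{-d}<\delta^2\le r_d$, so (8) holds with the same choice of $q$. Add an independent sign $B_0$ and put $Y=(1+B_0)/2$. In the densities $\gamma_j$ for $j\in J_0$, replace $B_{g(j)}$ by $B_0B_{g(j)}$. With $c_\sigma$ and $\phi_\sigma$ as in Step 6,
$$2\mu_A-1=\sum_{|\sigma|\text{ odd}}c_\sigma\phi_\sigma/f_A.$$
In Step 4, use sets $A$ with one element from each of $J_0,\dots,J_{k-1}$, and restrict the coordinate $j\in J_0$ to $x_j\ge3/4$. At these points,
$$f_A=1,\qquad\mu_A=\tfrac12+\tfrac14(x_j-\tfrac12)E(B_{g(j)}\sin H\mid\zeta).$$

*The case $d=k$.* Take $q=1$, make the covariates in $J_0$ uniform, and put $Y=(1+B_1)/2$. The definition of $d$ and the last term of $\rho'_k$ give (8). Now $2\mu_A-1=\phi_{\{1\}}/f_A$. In Step 4, use sets with one element from each of $J_1,\dots,J_k$. At the points considered there,
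$$f_A=1,\qquad\mu_A=\tfrac12+\tfrac14E(B_1\sin H\mid\zeta).$$

In both cases $\partial_v\mu_A\ge\delta/32$, and each $v$ has weight at least $c/D$. Observing $Y$ inserts the indicator of $\{Y=y\}$ into (9), and the resulting density is at least $2^{-a-1}$. So (11) and (12) hold with different constants. Only nonempty sets $\sigma$ appear in the numerators above, so Steps 5 and 6 give the required smoothness. ∎

### Proof of Corollary 1

We have $\omega_k\le\lambda^k/k!$ and $\tau_k\ge P(|A_i|=k+1)=\lambda\omega_k/(k+1)$. Fix $d\le k_0$ and put $\alpha=2s/(4s+d)<1/2$. Theorem 2 gives
$$
\sum_{k\ge1}\omega_k\mathcal R_k\le p^{-d}\sum_{k\ge1}\omega_kC^k(2k)^d+\Big(\frac p{\lambda n}\Big)^\alpha\sum_{k\ge1}C^k(k+1)^\alpha\omega_k^{1-\alpha}.
$$
Both series are bounded uniformly in $p$. For $k=0$, use the observed column means, or $1/2$ for an empty column. This gives $\mathcal R_0\le\min\{1,p/(\lambda n)\}$. Hence $\mathcal R\le Cr_d$.

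For the lower bound, $\omega_{k_0}$ and $\tau_{k_0}$ are bounded away from zero, and $E\,5^{|A_i|}\le\exp(4\lambda)$. So Theorem 3 applies to $\mathcal R\ge\omega_{k_0}\mathcal R_{k_0}$. When $n\le p^{k_0+1}$, the last term of $\rho_{k_0}$ is at least one and can be dropped. ∎

### Proof of Proposition 1

Draw $\Theta^1,\dots,\Theta^{2n}$ independently and uniformly from $\{-1,1\}^p$. Given $\Theta$, each record has a uniform hidden class $Z\in[2n]$. Given its class, its covariates are independent with densities $1+\Theta^Z_l(x-1/2)$.

Assumption (A2) holds. Each $e_{j,A}$ is a ratio of functions whose derivatives of all orders are bounded by $(3/2)^{|A|}$, and the denominator is at least $2^{-|A|}$. So (A3) holds for $L\ge L_0(s)$.

Fix a query, take a new record with class $Z$, and put $V=1/2+\Theta^Z_j/12$. Then $e_{j,A}(X_A)$ is the conditional mean of $V$ given $X_A$, $\Theta$ and the training sample. Hence
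$$E(\hat e-e)^2=E(\hat e-V)^2-E(e-V)^2 .$$
With probability at least $1/2$, no training record has class $Z$. Conditionally on any class labels with this property, $\Theta^Z_j$ is a random sign independent of $\hat e_{j,A}(X_A)$. So $E(\hat e-V)^2\ge1/288$.

Let $\hat Z$ be the maximum likelihood estimate of $Z$ from $X_A$ and $\Theta$. A union bound, with Markov's inequality applied to the square root of each likelihood ratio, gives $P(\hat Z\ne Z)\le2n\beta^k$, where
$$\beta=\tfrac12+\tfrac12\int_0^1\sqrt{1-(x-\tfrac12)^2}\,dx\le1-\tfrac1{48}.$$
The conditional mean predicts $V$ at least as well as $1/2+\Theta_j^{\hat Z}/12$. Therefore
$$E(e-V)^2\le\frac{2n\exp(-k/48)}{36}\le\frac1{576}.$$
Subtracting and averaging over the queries proves the claim. ∎
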